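\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator*{\amin}{arg\,min}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Recognizing prox-convex quadratic functions on the cube is $\Pi_2^p$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Grad and Lara proved that the proximal point algorithm minimizes prox-convex functions. We show that deciding whether a quadratic function with rational coefficients, written in binary, is prox-convex on $[0,1]^N$ is $\Pi_2^p$-complete. Unless the polynomial hierarchy collapses, checking this hypothesis is thus harder than minimizing the function globally, and no calculus with polynomial-size, efficiently checkable derivations is complete for it. For quadratic functions known to be prox-convex on the cube, computing one proximal step to an accuracy given in binary is NP-hard, even if the minimizer is supplied. The hard functions have exponentially large coefficients. When the negative curvature is polynomially bounded, prox-convexity with value $1$ can be recognized in $\mathrm{P}^{\mathrm{NP}}$.

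\medskip
\noindent{\small\emph{Keywords.} Prox-convex function, Proximity operator, Proximal point algorithm, Nonconvex quadratic programming, Polynomial hierarchy}
\end{abstract}

\section{Introduction}

This work is motivated by the article \cite{GL}, where Grad and Lara introduced prox-convex functions. They proved that the proximity operator of such a function is single-valued and firmly nonexpansive on the underlying set, and that the proximal point algorithm generates a minimizing sequence. The notion has since been used for mixed variational inequalities \cite{GL2} and splitting methods \cite{BLT}. Nonconvex quadratic functions with bounds on the variables serve as examples in \cite{GL} and as test problems in \cite{BLT}. To apply these results, one has to recognize prox-convexity and then carry out the proximal steps. Calculus rules for the first task are proposed in \cite{GL} as future work. We determine how difficult that task is for quadratic functions on the unit cube, and give a lower bound for the second.

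For the classical notions, quadratic functions are the easy case. Their convexity, pseudoconvexity and quasiconvexity on the whole space can be decided in polynomial time, and NP-hardness begins at degree four \cite{AOPT}. Convexity on a box becomes coNP-complete at degree three \cite{AH}. Closer to the single-valuedness of a proximity operator, uniqueness of the solution of a quadratic $0$--$1$ program is $\mathrm P^{\mathrm{NP}}$-complete \cite{DKW}; see also \cite{LLY} for the hardness of computing Lipschitz constants in parametric quadratic programming. We know of no earlier result on the complexity of recognizing prox-convexity.

Let $K=[0,1]^N$ and let $h$ be a rational quadratic function. Prox-convexity is a condition on the solutions of the problems
\begin{equation}\label{prox}
 \min_{x\in K}\ h_z(x):=h(x)+\frac12\|x-z\|^2,\qquad z\in K.
\end{equation}
Our main result, Theorem \ref{main}, is that deciding it is $\Pi_2^p$-complete. Quadratic programming belongs to NP \cite{Vav}. So, unless the polynomial hierarchy collapses, prox-convexity cannot be recognized in polynomial time even with free calls to a global solver for nonconvex quadratic programs. The same lower bound holds for the single-valuedness and the firm nonexpansiveness of the proximity operator on $K$.

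The obstacle to such a bound is the regularity of prox-convex functions. To encode a sentence $\forall a\,\exists y\,\varphi(a,y)$, one would let $z$ carry $a$ and let the solution of \eqref{prox} carry a witness $y$. Witnesses jump when $a$ changes, whereas that solution must be a $1$-Lipschitz function of $z$. In our construction a level $\ell$ rises continuously as $z$ approaches $a$, and the solution approximately stores the minimum of $\ell$ and the least witness. This quantity is continuous but hard to compute. The simulation of circuit gates by quadratic penalties with slack variables is adapted from Fearnley, Goldberg, Hollender and Savani \cite{FGHS}, and the geometrically decreasing weights go back to Krentel \cite{Kre}. A parametric path through exponentially many candidates also appears in \cite{DS}. What we add is a feedback loop for which every linear perturbation in a fixed range has a unique global minimizer.

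Section \ref{sec2} collects the preliminaries. Section \ref{sec3} describes prox-convex quadratic functions, constructs the hard ones and proves the main theorem. Section \ref{sec4} deals with the cost of a proximal step and the role of negative curvature.

\section{Preliminaries}\label{sec2}

Throughout, $K=[0,1]^N$ and $h$ is a polynomial of degree at most two with rational coefficients and Hessian $Q$. The solution set $\prox_h(K,z)$ of \eqref{prox} is nonempty and is abbreviated to $P(z)$. Singletons are identified with their elements. We write $\tau_+=\max\{\tau,0\}$ and $\tau_-=(-\tau)_+$, and $\mathbb B(z,r)$ is a closed Euclidean ball. For $\overline x\in K$, let
\[
 \partial_Kh(\overline x)=\{v\in\mathbb R^N:\ h(x)\ge h(\overline x)+\langle v,x-\overline x\rangle,\ \forall\,x\in K\}.
\]

\begin{definition}[{\cite[Definition 3.1]{GL}}]
The function $h$ is \emph{prox-convex on $K$ with value} $\alpha>0$ if
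\begin{equation}\label{pc}
 h(x)-h(\overline x)\ge\alpha\langle z-\overline x,x-\overline x\rangle,\qquad\forall\,z,x\in K,\ \forall\,\overline x\in P(z).
\end{equation}
It is \emph{prox-convex on $K$} if this holds for some $\alpha>0$.
\end{definition}

In that case $P$ is single-valued on $K$ and firmly nonexpansive, that is, $\|P(z)-P(z')\|^2\le\langle z-z',P(z)-P(z')\rangle$ for $z,z'\in K$ \cite[Proposition 3.3]{GL}.

Call $z\in K$ \emph{regular} if $z-\overline x\in\partial_Kh(\overline x)$ for some $\overline x\in K$. Expanding the squares then gives
\begin{equation}\label{growth}
 h_z(x)\ge h_z(\overline x)+\tfrac12\|x-\overline x\|^2,\qquad\forall\,x\in K,
\end{equation}
so $P(z)=\overline x$. Thus $h$ is prox-convex with value $1$ if and only if every $z\in K$ is regular. Since $\partial_Kh$ is monotone, $P$ is always nonexpansive on the set of regular points.

Inputs are written in binary, and $N$ is part of the input. Rational data are \emph{short} if their encoding length is bounded by a polynomial in the length of the input. The polynomial may change from one occurrence to the next, but does not depend on the input. Determinants of short matrices are short, and so are the vertices of a polytope given by any number of short inequalities \cite{Sch}.

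A problem belongs to $\Pi_2^p$ if its negative instances are exactly those having a short certificate whose validity is a coNP statement. The complementary class is $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$, and $\mathrm P^{\mathrm{NP}}\subseteq\Sigma_2^p\cap\Pi_2^p$. If $\Pi_2^p\subseteq\Sigma_2^p$, the polynomial hierarchy collapses. We use the following known results.
\begin{itemize}
\item[$(a)$] Deciding the truth of $\forall a\in\{0,1\}^n\,\exists y\in\{0,1\}^m\,\varphi(a,y)$, with $\varphi$ in conjunctive normal form, is $\Pi_2^p$-complete \cite{Sto,Wra}.
\item[$(b)$] Deciding whether a rational symmetric matrix $H$ is copositive, that is, $\langle Hx,x\rangle\ge0$ for all $x\ge0$, is coNP-complete \cite{MK}.
\item[$(c)$] Rational convex quadratic programs can be solved exactly in polynomial time \cite{KTK}.
\end{itemize}

The next lemma is a form of the argument of Vavasis \cite{Vav}.

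\begin{lemma}\label{short}
Let $f$ be a quadratic function and $S$ a nonempty polytope.
\begin{itemize}
\item[$(a)$] Some minimizer of $f$ on $S$ is the unique minimizer of $f$ on the affine hull of a face of $S$.
\item[$(b)$] If $f$ and each inequality defining $S$ are short, then every minimizer of $f$ on $S$ is a convex combination of short minimizers.
\end{itemize}
\end{lemma}

\begin{proof}
Let a minimizer $x$ lie in the relative interior of the face $F$. It is a local minimizer on $\aff F$, so $f$ is convex there, and its minimizers on $\aff F$ form an affine subspace $W\ni x$. The polytope $W\cap S$ consists of minimizers. Under the hypothesis of $(b)$ it is defined by short equations and inequalities, so its vertices are short. For $(a)$, choose $x$ so that $\dim F$ is least. Then $W$ misses the relative boundary of $F$, hence $W=\{x\}$.
\end{proof}

\section{Prox-convex quadratic functions}\label{sec3}

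\subsection{Criteria and basic properties}

We start with the sufficient condition used in our construction.

\begin{proposition}\label{tilt}
If $h-\langle v,\cdot\rangle$ has a unique minimizer on $K$ for every $v\in[-1,1]^N$, then $h$ is prox-convex on $K$ with value $1$.
\end{proposition}

\begin{proof}
Denote the minimizer by $T(v)$. The map $T$ has a closed graph and takes values in $K$, so it is continuous. For $z\in K$, Brouwer's theorem gives $\overline x\in K$ with $\overline x=T(z-\overline x)$. Hence $z$ is regular.
\end{proof}

A first source of difficulty is already visible in a simple family.

\begin{example}\label{cop}
Let $H$ be symmetric with $H+\id\succ0$, and put
\[
 h(x,p)=\sum_jx_j+\tfrac12\langle Hx,x\rangle+\tfrac12p^2,\qquad(x,p)\in[0,1]^{N-1}\times[0,1].
\]
Then $P(z)=(0,z_N/2)$ for all $z\in K$. Taking $x=0$, $z_N=1$ and $p$ close to $1/2$ in \eqref{pc} forces $\alpha=1$. For this value, \eqref{pc} reads
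\[
 \sum_j(1-z_j)x_j+\tfrac12\langle Hx,x\rangle+\tfrac12(p-z_N/2)^2\ge0.
\]
So $h$ is prox-convex on $K$ if and only if $H$ is copositive.
\end{example}

To obtain finite certificates, we divide $K$ into polytopes. Let $F$ be a face of $K$, possibly a vertex, on whose affine hull $h+\frac12\|\cdot\|^2$ is strictly convex. The minimizer $\xi(z)$ of $h_z$ on $\aff F$ is an affine function of $z$, computable from $F$ in polynomial time. We call these maps \emph{branches}. By Lemma \ref{short}$(a)$, for every $z$ some branch satisfies $\xi(z)\in P(z)$.

A \emph{wall} is the zero set of a nonconstant function of the form
\[
 \xi(z)_j,\qquad\xi(z)_j-1\qquad\text{or}\qquad\xi(z)_j-\xi'(z)_j,
\]
where $\xi,\xi'$ are branches. An interior point $z^0$ of $K$ is \emph{generic} if it lies on no wall. Its \emph{cell} $C(z^0)$ consists of the points of $K$ that no wall strictly separates from $z^0$. The cells are finitely many $N$-dimensional polytopes that cover $K$, and their interior points are generic. Each cell has a short interior point, namely the average of $N+1$ affinely independent vertices.

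\begin{proposition}\label{cells}
The function $h$ is prox-convex on $K$ with value $\alpha$ if and only if the following holds. For every short generic $z^0$, every branch $\xi$ with $\xi(z^0)\in P(z^0)$ and every $(z,x)\in C(z^0)\times K$,
\begin{align}
 &h_z(x)>h_z(\xi(z))\quad\text{or}\quad x=\xi(z),\label{ca}\\
 &h(x)-h(\xi(z))\ge\alpha\langle z-\xi(z),x-\xi(z)\rangle.\label{cb}
\end{align}
If $\alpha$ is short and one of these conditions fails, then it fails at a short pair $(z,x)$. Moreover, whenever $P$ is single-valued on $K$, it coincides with $\xi$ on $C(z^0)$.
\end{proposition}

\begin{proof}
If $P$ is single-valued, it is continuous. Distinct branches take distinct values at generic points, so the finitely many sets $\{P=\xi'\}$ partition the interior of $C(z^0)$ into relatively closed pieces. By connectedness and continuity, $P=\xi$ on $C(z^0)$. This proves the last assertion and the necessity of \eqref{ca} and \eqref{cb}.

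Conversely, $\xi(z^0)\in K$ and the first two kinds of walls ensure that $\xi(z)\in K$ throughout $C(z^0)$. So \eqref{ca} gives $P(z)=\xi(z)$ there, and \eqref{cb} is \eqref{pc}.

Finally, the difference of the two sides of each inequality is a short quadratic function of $(z,x)$. If it takes a negative value on $C(z^0)\times K$, it does so at a short point by Lemma \ref{short}$(b)$. The remaining possibility is that \eqref{ca} fails at a minimizer with value zero. This minimizer lies outside the affine subspace $\{x=\xi(z)\}$, so by the same lemma a short minimizer does too.
\end{proof}

The quantifier over $\alpha$ can be replaced by two tests.

\begin{proposition}\label{two}
There is a polynomial $\pi$ such that every $h$ of encoding length $s$ that is prox-convex on $K$ is so with value $1$ or with value $2^{-\pi(s)}$.
\end{proposition}

\begin{proof}
Let $h$ have value $\alpha\ne1$. Fix a cell $C$, let $P=\xi$ on $C$, and let $\Xi$ be the linear part of $\xi$. For $z$ in the interior of $C$, both
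\[
 z'\mapsto h_z(\xi(z'))\qquad\text{and}\qquad z'\mapsto h(\xi(z'))-\alpha\langle z-\xi(z),\xi(z')\rangle
\]
attain their minimum over $C$ at $z'=z$. Therefore
\[
 \Xi^\top(z-\xi(z))=\Xi^\top\nabla h(\xi(z))=\alpha\,\Xi^\top(z-\xi(z)),
\]
and all three vectors vanish. The continuous function $h\circ P$ is thus constant on each cell, hence on $K$. Since $P$ fixes every minimizer of $h$, the constant is $\min_Kh$.

Now consider the concave continuous function
\[
 \omega(\beta)=\min_{(z,x)\in C\times K}\big[h(x)-h(\xi(z))-\beta\langle z-\xi(z),x-\xi(z)\rangle\big]\le0.
\]
It vanishes at $0$ and at $\alpha$. So its nonnegative zeros form either $[0,+\infty[$ or an interval $[0,\beta_C]$ with $\beta_C>0$. It suffices to bound $\beta_C$ from below.

By Lemma \ref{short}$(a)$ there are $\beta_k\downarrow\beta_C$ and a single face of $C\times K$ such that $\omega(\beta_k)<0$ is attained at the unique minimizer on the affine hull of that face. In short affine coordinates $y$ on this hull, the bracket equals $\frac12\langle H(\beta)y,y\rangle+\langle b(\beta),y\rangle+c(\beta)$, where $H,b,c$ are short affine functions of $\beta$ and $H(\beta_k)\succ0$. The polynomial
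\[
 W(\beta)=\det\begin{pmatrix}H(\beta)&b(\beta)\\ b(\beta)^\top&2c(\beta)\end{pmatrix}
\]
has degree at most $2N+1$ and short coefficients. It satisfies $W(\beta_k)=2\omega(\beta_k)\det H(\beta_k)\ne0$, an empty determinant being $1$. Letting $k\to+\infty$ gives $W(\beta_C)=0$. Cauchy's bound for the nonzero roots of a nonzero polynomial yields $\beta_C\ge2^{-\pi(s)}$.
\end{proof}

\subsection{Quadratic functions attached to Boolean formulae}

Let $\varphi(a,y)$ be in conjunctive normal form, with $a\in\{0,1\}^n$, $y\in\{0,1\}^m$ and $n,m\ge1$. We may assume that no clause contains a variable twice. Put $M=2^m$ and identify $y$ with the integer $\sum_{j=0}^{m-1}2^jy_j$. Call $y$ a \emph{witness} for $a$ if $\varphi(a,y)$ is true. Let $y^*(a)$ be the least witness, and $y^*(a)=M$ if there is none.

We first define a circuit with inputs $p\in[0,1]^n$ and $u\in\mathbb R$. Its gates are numbered $1,\dots,G$. Gate $i$ has an \emph{argument} $L_i$, which is an affine function of $p,u,g_1,\dots,g_{i-1}$, and the output $g_i=(L_i)_+$. The function
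\[
 \psi(\tau)=\tau-2(\tau-\tfrac12)_++2(\tau-1)_+
\]
takes two gates, and for $\tau\ge0$ it is the distance from $\tau$ to $\{0,1\}$. The gates come in the following order; $\ell,t,b_j$ and $r$ are abbreviations for affine expressions.
\begin{itemize}
\item[$(i)$] The gates for $\psi(2p_1),\dots,\psi(2p_n)$. Put
\[
 \ell=M-16M\sum_i\psi(2p_i),\qquad t=\ell-u.
\]
\item[$(ii)$] For $j=m-1,\dots,0$, two \emph{readers} with arguments $\lambda_j$ and $\lambda_j-1$, where
\[
 \lambda_j=2\Big(t-\sum_{k>j}2^kb_k-2^j\Big)+\frac32,\qquad b_j=(\lambda_j)_+-(\lambda_j-1)_+.
\]
\item[$(iii)$] The gates for $\psi(b_0),\dots,\psi(b_{m-1})$, and a gate $d_k=(\frac12-\sigma_k)_+$ for each clause. Here $\sigma_k$ is the sum of the literals of the $k$-th clause, with $a_i,\neg a_i,y_j,\neg y_j$ read as $2p_i,1-2p_i,b_j,1-b_j$. Put
\[
 r=\sum_j2^jb_j+4M\Big(\sum_j\psi(b_j)+\sum_kd_k\Big).
\]
\item[$(iv)$] The \emph{alarm}, with $L_{G-1}=t-M+\frac12$, and the last gate, with $L_G=\ell-r$.
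\end{itemize}
Note that $u$ occurs only in the arguments of the readers and of the alarm. The other arguments contain the outputs of the readers only through the differences $b_j$. No argument contains the output of the alarm.

The level $\ell=\ell(p)\le M$ depends only on $p$. If $\ell(p)\ge-1$, then $\|2p-a\|_1\le1/8$ for exactly one $a\in\{0,1\}^n$, and we put $w(p)=y^*(a)$. Otherwise we put $w(p)=0$. Let
\[
 \overline u(p)=(\ell(p)-w(p))_+\in[0,M].
\]
The next lemma shows that $\overline u(p)$ is the largest fixed point of $u\mapsto g_G$.

\begin{lemma}\label{circuit}
Let $p\in[0,1]^n$ and $w=w(p)$.
\begin{itemize}
\item[$(a)$] For every input $u$, one has $r\ge w$ and hence $g_G\le\overline u(p)$.
\item[$(b)$] For $u=\overline u(p)$, one has $t=\min\{\ell,w\}$ and $g_G=u$.
\item[$(c)$] For $u=\overline u(p)$ and $w<M$, one has $L_{G-1}\le-1/2$, and at least one of the following holds:
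\begin{align}
 &L_G\le-1/8;\label{search}\\
 &\text{for each }j,\quad\lambda_j\le-1/4\ \text{ or }\ \lambda_j\ge5/4.\label{hold}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ We have $b\in[0,1]^m$ and $r\ge0$, so we may assume $\ell\ge-1$. Let $y\in\{0,1\}^m$ be nearest to $b$, and let $e=\|b-y\|_1=\sum_j\psi(b_j)$. If $y$ is a witness for $a$, then $r\ge y-Me+4Me\ge w$. Otherwise some clause has $\sigma_k\le\frac18+e$. Then $e+d_k\ge\frac38$ and $r\ge M\ge w$.

For the other parts, observe that if $|t-y|\le1/8$ with $y\in\{0,\dots,M-1\}$, then $b_j=y_j$ for all $j$ and \eqref{hold} holds. Indeed, suppose that $b_k=y_k$ for $k>j$. The bracket in $\lambda_j$ is then at least $-1/8$ if $y_j=1$, and at most $-7/8$ if $y_j=0$.

$(b)$ The formula for $t$ is immediate. If $\ell\le w$, then $g_G=0=u$ by $(a)$. If $\ell>w$, then $t=w=y^*(a)<M$ is a witness and $b$ is its binary expansion. Every $\sigma_k$ is at least $7/8$, so $r=w$ and $g_G=\ell-w=u$.

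$(c)$ Since $t\le w\le M-1$, we have $L_{G-1}\le-1/2$. If $\ell\le w-1/8$, then $(a)$ gives \eqref{search}. Otherwise $|t-w|\le1/8$, which gives \eqref{hold}.
\end{proof}

We now replace the gates by penalties. Let $\mu(g,s,L)=(g-s-L)^2+2gs$. Considering the two signs of $L$ separately, one finds
\begin{equation}\label{mu}
 \mu(g,s,L)=(g-L_+)^2+(s-L_-)^2+2gL_-+2sL_+.
\end{equation}
Let $B$ be the least integer that is at least $\max\{32,G,M\}$ and bounds, for each $L_i$, the sum of the absolute values of its coefficients, constant term included. Put
\[
 \kappa=B^{-4},\qquad A=\kappa^{-G}=B^{4G},\qquad\varepsilon=A^{-4},\qquad\delta=\varepsilon^2.
\]
From now on the $g_i$ are variables, each accompanied by a slack variable $s_i$. We close the loop and split the output of the alarm by the substitutions
\[
 u=g_G,\qquad g_{G-1}=q_1+q_2.
\]
Let $\zeta$ collect the $2G+1$ variables $g_i$ $(i\ne G-1)$, $q_1$, $q_2$ and $s_1,\dots,s_G$. On $\Omega=[0,1]^n\times[0,1/\delta]^{2G+1}$ define
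\begin{align}
 E(p,\zeta)&=\sum_{i=1}^G\kappa^i\mu(g_i,s_i,L_i)+\kappa^Gq_1q_2,\notag\\
 h_\varphi(p,\delta\zeta)&=\tfrac12\|p\|^2+E(p,\zeta)-\varepsilon u.\label{hphi}
\end{align}
Then $h_\varphi$ is a quadratic function on $K=[0,1]^{n+2G+1}$. Both $G$ and $\log B$ are polynomially bounded, so $h_\varphi$ can be computed from $\varphi$ in polynomial time.

Given $\overline p\in[0,1]^n$, evaluate the circuit at the inputs $\overline p$ and $\overline u=\overline u(\overline p)$, and denote the arguments by $\overline L_i$. Define $\overline\zeta$ by $\overline g_i=(\overline L_i)_+$, $\overline s_i=(\overline L_i)_-$ and $\overline q_2=0$. Lemma \ref{circuit}$(b)$ gives $E(\overline p,\overline\zeta)=0$. By induction $|\overline L_i|\le B^{i+1}$, so $\|\overline\zeta\|_1\le A$ and $(\overline p,\overline\zeta)\in\Omega$. Global minimizers stay close to this point.

\begin{lemma}\label{local}
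Let $f(p)\ge f(\overline p)+\frac12\|p-\overline p\|^2$ and $|\chi(\zeta)|\le\delta\|\zeta\|_1$ for all $(p,\zeta)\in\Omega$. Then every minimizer of $f(p)+E(p,\zeta)-\varepsilon u+\chi(\zeta)$ on $\Omega$ satisfies
\[
 \sqrt E\le3A^{-3},\qquad|L_i-\overline L_i|\le1/A,\qquad|g_i-\overline g_i|\le1/A\qquad(1\le i\le G).
\]
\end{lemma}

\begin{proof}
Let $(p,\zeta)$ be a minimizer and $\Delta=(\frac12\|p-\overline p\|^2+E(p,\zeta))^{1/2}$. Comparison with $(\overline p,\overline\zeta)$ gives
\begin{equation}\label{compare}
 \Delta^2+\varepsilon(\overline u-u)\le\delta(\|\zeta\|_1+\|\overline\zeta\|_1).
\end{equation}
By \eqref{mu}, the numbers $|g_i-(L_i)_+|$ and $|s_i-(L_i)_-|$ are at most $\sqrt A\,\Delta$. The same bound holds for $\|p-\overline p\|$.

Evaluate the circuit at inputs $(\overline p,u')$, obtaining $L_i'$, $g_i'=(L'_i)_+$ and $s_i'=(L'_i)_-$. With $D=\max\{\sqrt A\,\Delta,|u-u'|\}$, induction on $i$ yields
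\begin{equation}\label{propagate}
 \max\{|L_i-L_i'|,\ |g_i-g_i'|,\ |s_i-s_i'|\}\le(2B)^iD\le\sqrt A\,D.
\end{equation}
Taking $u'=u$ and $i=G$, and using Lemma \ref{circuit}$(a)$, we get
\begin{equation}\label{upper}
 u\le\overline u+A\Delta.
\end{equation}
Since $u\ge0$ and $\overline u\le M$, it follows that $|u-\overline u|\le A(1+\Delta)$. Now \eqref{propagate} with $u'=\overline u$ gives
\[
 \|\zeta\|_1+\|\overline\zeta\|_1\le2A+2GA^{3/2}(1+\Delta)\le A^2(1+\Delta).
\]
Inserting this and \eqref{upper} into \eqref{compare}, we obtain
\[
 \Delta^2\le\varepsilon A\Delta+\varepsilon^2A^2(1+\Delta)\le2\varepsilon A\Delta+\varepsilon^2A^2.
\]
Hence $\Delta\le3\varepsilon A=3A^{-3}$. Then \eqref{compare} gives $\overline u-u\le2A^{-2}$, and \eqref{upper} gives $u-\overline u\le3A^{-2}$. So $D\le3A^{-2}$ for $u'=\overline u$, and \eqref{propagate} completes the proof.
\end{proof}

The next step passes from this approximate information to exact uniqueness.

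\begin{lemma}\label{unique}
Let $v\in[-1,1]^N$ and let $\overline p$ be the projection of $(v_1,\dots,v_n)$ onto $[0,1]^n$. Suppose that $w(\overline p)<M$. Then all minimizers of $h_\varphi-\langle v,\cdot\rangle$ on $K$ lie in one face on which $h_\varphi$ is strictly convex, and this face can be read off from $\overline L_1,\dots,\overline L_G$. In particular, the minimizer is unique.
\end{lemma}

\begin{proof}
We work on $\Omega$, where the objective has the form required in Lemma \ref{local}. If \eqref{search} holds at $(\overline p,\overline u)$, let $J=\{G-1,G\}$. Otherwise \eqref{hold} holds, and we let $J$ consist of the alarm and all readers. In both cases $|\overline L_i|\ge1/8$ for $i\in J$. Let $F$ be the face of $\Omega$ given by
\[
 g_i=0\quad(i\in J,\ \overline L_i<0),\qquad s_i=0\quad(i\in J,\ \overline L_i>0).
\]
In particular, $q_1=q_2=0$ on $F$.

\emph{All minimizers lie in $F$.} At a minimizer, each $L_i$ with $i\in J$ has the sign of $\overline L_i$ and $|L_i|\ge1/16$. For $g,s\ge0$ we have
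\[
 \partial_g\mu=2(g-L),\qquad\partial_s\mu=2(s+L),\qquad|\partial_L\mu|\le2\sqrt\mu.
\]
If $\overline L_i<0$, the derivative of the objective with respect to $g_i$ is therefore at least
\[
 \frac{\kappa^G}8-2GB\sqrt E-\varepsilon-\delta\ \ge\ \frac1{8A}-\frac{6GB}{A^3}-\frac2{A^4}>0,
\]
so $g_i=0$. For the alarm, this bound applies to each of $q_1,q_2$, since the term $\kappa^Gq_1q_2$ has nonnegative derivatives. If $\overline L_i>0$, the derivative with respect to $s_i$ is at least $1/(8A)-\delta>0$, so $s_i=0$.

\emph{Strict convexity on $F$.} Take a direction parallel to $F$, and mark by a dot the increment of each affine function along it. The quadratic part of \eqref{hphi} in this direction is
\[
 \mathcal Q=\tfrac12\|\dot p\|^2+\sum_{i=1}^G\kappa^i\mu(\dot g_i,\dot s_i,\dot L_i).
\]
Put $\nu_0=\|\dot p\|$ and
\[
 \nu_i=|\dot g_i-\dot s_i-\dot L_i|\quad(i\in J),\qquad\nu_i=(\dot g_i^2+\dot s_i^2)^{1/2}\quad(i\notin J).
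\]
For $i\in J$ we have $\dot g_i\dot s_i=0$, so $\mu(\dot g_i,\dot s_i,\dot L_i)=\nu_i^2$. For the other gates,
\[
 \mu(\dot g_i,\dot s_i,\dot L_i)=\nu_i^2-2\dot L_i(\dot g_i-\dot s_i)+\dot L_i^2\ge\tfrac12\nu_i^2-3\dot L_i^2.
\]
We claim that the feedback loop is cut on $F$, in the sense that
\begin{equation}\label{cut}
 |\dot L_i|\le B\max_{0\le j<i}\nu_j\qquad\text{for every gate }i\notin J.
\end{equation}
In case \eqref{search} this holds because $\dot u=\dot g_G=0$ and $|\dot g_j|\le\nu_j$ for $j\le G-2$. In case \eqref{hold}, $L_i$ involves only $p$, earlier gates outside $J$, and the $b_j$. Let $k,k'$ be the two readers that form $b_j$; the numbers $\overline L_k,\overline L_{k'}$ have the same sign. If it is negative, then $\dot b_j=0$. If it is positive, then $\dot s_k=\dot s_{k'}=0$ and $\dot L_k=\dot L_{k'}$, so $|\dot b_j|\le\nu_k+\nu_{k'}$. This proves \eqref{cut}. Consequently,
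\[
 \mathcal Q\ge\frac12\sum_{i=0}^G\kappa^i\nu_i^2-3B^2\sum_{i=1}^G\kappa^i\sum_{j<i}\nu_j^2
 \ge\Big(\frac12-6B^2\kappa\Big)\sum_{i=0}^G\kappa^i\nu_i^2\ge\frac14\sum_{i=0}^G\kappa^i\nu_i^2.
\]
Suppose that all $\nu_i$ vanish. Then $\dot p=0$. Also $\dot u=0$, by the definition of $F$ in case \eqref{search} and because $\nu_G=0$ in case \eqref{hold}. Induction on $i$ now gives $\dot L_i=\dot g_i=\dot s_i=0$ for all $i$. Hence $\mathcal Q>0$ in every nonzero direction.
\end{proof}

\begin{proposition}\label{gap}
If every $a\in\{0,1\}^n$ has a witness, then $h_\varphi$ is prox-convex on $K$ with value $1$. If some $a$ has none, then $\prox_{h_\varphi}(K,z)$ contains at least two points at the vertex $z=(a,0)$.
\end{proposition}

\begin{proof}
In the first case $w<M$ everywhere, so Lemma \ref{unique} and Proposition \ref{tilt} apply.

For any vertex $z=(a,0)$, problem \eqref{prox} is covered by Lemma \ref{local}, with
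\[
 f(p)=\tfrac12\|p\|^2+\tfrac12\|p-a\|^2,\qquad\chi(\zeta)=\tfrac12\delta^2\|\zeta\|^2,\qquad\overline p=a/2.
\]
Here $\ell(\overline p)=M$ and $w(\overline p)=y^*(a)$. So every solution satisfies
\begin{equation}\label{read}
 |u-(M-y^*(a))|\le1/A,\qquad\big|q_1+q_2-(y^*(a)-M+\tfrac12)_+\big|\le1/A.
\end{equation}
Let $y^*(a)=M$ and suppose that the solution is unique. The problem is symmetric in $q_1$ and $q_2$, so $q_1=q_2=q$, with $0<2q<1$ by \eqref{read}. Replacing $(q,q)$ by $(2q,0)$ changes the objective by $(\delta^2-\kappa^G)q^2<0$, a contradiction.
\end{proof}

\begin{remark}\label{known}
If $y^*(0)=0$, then $h_\varphi$ has a unique minimizer on $K$, and it can be computed in polynomial time. Indeed, $\overline u(0)=M$ is then known, so Lemma \ref{unique} with $v=0$ leaves a convex quadratic program on a known face. One can always arrange $y^*(0)=0$ without changing the truth of $\forall a\,\exists y\,\varphi$, by adding the negation of a new universal variable to every clause.
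\end{remark}

\subsection{The recognition problem}

We can now prove the main result.

\begin{theorem}\label{main}
Deciding whether a rational quadratic function is prox-convex on $[0,1]^N$ is $\Pi_2^p$-complete. The same is true for prox-convexity with value $1$. Both problems remain $\Pi_2^p$-hard if the function has a unique minimizer on the cube and this point is supplied with the input.
\end{theorem}

\begin{proof}
The hardness assertions follow from Proposition \ref{gap} and Remark \ref{known}.

For membership, first fix a short $\alpha$. By Proposition \ref{cells}, $h$ fails to have value $\alpha$ if and only if there are a branch $\xi$ and short points $z^0,z,x\in K$ such that \eqref{ca} or \eqref{cb} fails and
\[
 z^0\text{ is generic},\qquad z\in C(z^0),\qquad\xi(z^0)\in P(z^0).
\]
The failure is checked in polynomial time. The first two displayed conditions are coNP statements, because a wall is specified by at most two faces and a coordinate. So is the third, by Lemma \ref{short}$(b)$. Hence prox-convexity with value $\alpha$ belongs to $\Pi_2^p$. This class is closed under unions, so Proposition \ref{two} settles the case of an unspecified value.
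\end{proof}

\begin{corollary}\label{calculus}
Consider rational quadratic functions on $K=[0,1]^N$.
\begin{itemize}
\item[$(a)$] Every property that follows from prox-convexity with value $1$ and implies that $\prox_h(K,\cdot)$ is single-valued on $K$ is $\Pi_2^p$-hard to decide. This includes single-valuedness itself and firm nonexpansiveness on $K$.
\item[$(b)$] Unless the polynomial hierarchy collapses, there is no polynomial-time verifier, even with an NP oracle, such that $h$ is prox-convex on $K$ exactly when some short certificate for $h$ is accepted.
\end{itemize}
\end{corollary}

\begin{proof}
Part $(a)$ follows from Proposition \ref{gap}. A verifier as in $(b)$ would put a $\Pi_2^p$-complete problem in $\Sigma_2^p$.
\end{proof}

\begin{remark}
Part $(b)$ limits any sound calculus for prox-convexity whose steps can be checked in polynomial time, even with calls to a global solver for quadratic programs. Unless the hierarchy collapses, such a calculus either misses some prox-convex quadratic functions or needs derivations of superpolynomial length.
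\end{remark}

\section{The cost of the proximal point algorithm}\label{sec4}

The $\mathcal O(1/k)$ rate in \cite[Remark 4.1]{GL} counts the steps $x^{k+1}=P(x^k)$. We show that the promise of prox-convexity does not make these steps tractable.

\begin{theorem}\label{step}
Given a rational quadratic function $h$, promised to be prox-convex on $K$ with value $1$, and a rational $\eta>0$ written in binary, it is NP-hard to compute a point within distance $\eta$ of
\begin{itemize}
\item[$(a)$] the set $\amin_Kh$;
\item[$(b)$] the point $P(z)$ for a given vertex $z$ of $K$, even if $h$ has a unique minimizer on $K$ and this minimizer is supplied.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\varphi_0$ be a formula in conjunctive normal form in $y_0,\dots,y_{m-2}$. Take $n=1$ and $\eta=\delta/4$.

$(a)$ Obtain $\varphi$ by adding the literal $y_{m-1}$ to every clause. Witnesses always exist, so $h_\varphi$ has value $1$. Moreover, $y^*(0)<M/2$ if and only if $\varphi_0$ is satisfiable. By Lemma \ref{local} with $\overline p=0$, every minimizer has $|u-(M-y^*(0))|\le1/A$. The corresponding coordinate in $K$ is $\delta u$, so an $\eta$-approximation determines the integer $y^*(0)$.

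$(b)$ Add the literal $\neg a_1$ to every clause as well. Then $y^*(0)=0$, so the minimizer can be computed by Remark \ref{known}. Now $y^*(1)<M/2$ if and only if $\varphi_0$ is satisfiable. By \eqref{read}, an $\eta$-approximation of $P(1,0,\dots,0)$ determines $y^*(1)$.
\end{proof}

The coefficients of $h_\varphi$ are exponentially large. With moderate negative curvature the situation changes: one proximal point is enough to compute all the others.

\begin{theorem}\label{follow}
Let $h$ be prox-convex on $K$ with value $1$, and let $Q+\rho\id\succeq0$ for an integer $\rho\ge1$. Let $z^0$ be the center of $K$. Given $P(z^0)$, one can compute $P(z)$ exactly for every rational $z\in K$, in time polynomial in $\rho$ and the encoding lengths of $h$ and $z$.
\end{theorem}

\begin{proof}
Put $\gamma=1/(2\rho)$ and $R(y)=\prox_{\gamma h}(K,y)$. Evaluating $R$ is a strictly convex quadratic program. We first show that if $r>0$, $\mathbb B(c,r)\subseteq K$ and $\|x-P(c)\|\le\gamma r$, then $y=(1-\gamma)x+\gamma c$ satisfies
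\begin{equation}\label{contract}
 \|R(y)-P(c)\|\le(1-\gamma)\gamma r.
\end{equation}
The map $S=(1-\gamma)P+\gamma\id$ is continuous and $\gamma$-strongly monotone on $K$, and $\|y-S(c)\|\le(1-\gamma)\gamma r$. By Brouwer's theorem there is $c'\in\mathbb B(c,r)$ with $\langle S(c')-y,c''-c'\rangle\ge0$ for all $c''\in\mathbb B(c,r)$. Taking $c''=c$ gives
\[
 \gamma\|c'-c\|^2\le\langle y-S(c),c'-c\rangle,
\]
so $\|c'-c\|<r$ and therefore $S(c')=y$. Thus $y-P(c')=\gamma(c'-P(c'))\in\partial_K(\gamma h)(P(c'))$, which implies $R(y)=P(c')$. Firm nonexpansiveness gives $\|P(c')-P(c)\|\le\|S(c')-S(c)\|$, and \eqref{contract} follows.

Now let
\[
 \theta=\frac{\gamma^2}{N+2},\qquad z^k=z+(1-\theta)^k(z^0-z),\qquad r_k=\frac{(1-\theta)^k}2.
\]
Then $\mathbb B(z^k,r_k)\subseteq K$ and $\|z^{k+1}-z^k\|\le N\theta r_k$. Start from $x^0=P(z^0)$, and let $x^{k+1}$ be $R((1-\gamma)x^k+\gamma z^k)$ rounded with error at most $\theta r_k$. If $\|x^k-P(z^k)\|\le\gamma r_k$, then \eqref{contract} gives
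\[
 \|x^{k+1}-P(z^{k+1})\|\le\big((1-\gamma)\gamma+(N+1)\theta\big)r_k=(\gamma-\theta)r_k\le\gamma r_{k+1}.
\]
Hence $\|x^k-P(z)\|\le(1+\sqrt N)r_k$ for all $k$, and accuracy $\eta$ takes $\mathcal O(\rho^2N\log(2N/\eta))$ steps. The rounding keeps the encoding lengths polynomial. Finally, $P(z)$ is the value of a branch, hence short, so continued fractions recover it from an exponentially accurate approximation \cite{Sch}.
\end{proof}

As a consequence, the complexity of recognition drops together with the negative curvature.

\begin{corollary}\label{weak}
Consider rational quadratic functions of encoding length $s$ on $K=[0,1]^N$.
\begin{itemize}
\item[$(a)$] Fix $\vartheta\in\,]0,1[$. For functions with $Q\succeq-\vartheta\id$, deciding prox-convexity on $K$ is coNP-complete.
\item[$(b)$] Fix a polynomial $\rho$. For functions with $Q\succeq-\rho(s)\id$, prox-convexity on $K$ with value $1$ can be decided in $\mathrm P^{\mathrm{NP}}$.
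\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ Hardness follows from Example \ref{cop} after scaling $H$. For membership, note that $P$ is single-valued and computable in polynomial time. By Propositions \ref{cells} and \ref{two}, a negative instance is certified by short pairs $(z,x)$ violating \eqref{pc} for the values $1$ and $2^{-\pi(s)}$.

$(b)$ We first show that if $h$ does not have value $1$, then some short point is not regular. For $\alpha=1$, condition \eqref{cb} implies \eqref{ca}, as in \eqref{growth}. So Proposition \ref{cells} gives $z^0$, $\xi$ and a short pair $(z,x)$ violating \eqref{cb}. After moving $z$ an exponentially small step towards $z^0$, we may assume that $z$ is a short interior point of $C(z^0)$.

Any two distinct branches differ in some coordinate by an affine function whose values at $z^0$ and $z$ are short, nonzero and of the same sign. So on $[z^0,z]$ distinct branches stay at distance at least $\sigma$ from each other, for some short $\sigma>0$. Subdivide this segment by short points so finely that both $\id$ and $\xi$ vary by less than $\sigma/2$ on each piece. Suppose that all these points are regular. Then $P$ is nonexpansive on them and agrees at each with some branch, so the equality $P=\xi$ passes from each point to the next. Hence $P(z)=\xi(z)$, and the regularity of $z$ contradicts the failure of \eqref{cb}.

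Now use the NP oracle, with binary search and Lemma \ref{short}$(b)$, to compute a short solution of \eqref{prox} at the center of $K$. Let $\widehat x(z)$ be the output of the algorithm of Theorem \ref{follow} started from this solution, or $0$ if it gives no point of $K$ within its time bound. By that theorem and the previous paragraph, $h$ has value $1$ if and only if $z-\widehat x(z)\in\partial_Kh(\widehat x(z))$ for every short $z\in K$. By Lemma \ref{short}$(b)$ this is a coNP statement, which one more oracle call decides.
\end{proof}

\begin{remark}
By part $(b)$, the second assertion of Theorem \ref{main} cannot be obtained with polynomially bounded coefficients, unless the polynomial hierarchy collapses.
\end{remark}

\section{Conclusions and future work}

For rational quadratic functions on the unit cube, recognizing prox-convexity is $\Pi_2^p$-complete, and computing a proximal step to high accuracy is NP-hard even when prox-convexity is promised. Under the usual complexity assumptions, the theory of \cite{GL} can therefore be supplemented neither by a complete and efficiently checkable calculus nor by a general polynomial-time implementation of its steps. Such results require further hypotheses, for instance on the curvature.

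We do not know whether the upper bound in Corollary \ref{weak}$(b)$ is sharp, or whether Theorem \ref{step}$(b)$ remains true for a fixed accuracy. The exact complexity for polynomials of higher degree is also left open.

\section{Declarations}

No data or code were used in this work.

\begin{thebibliography}{99}
\small
\bibitem{AH} A.A. Ahmadi, G. Hall, On the complexity of detecting convexity over a box, \emph{Math. Program.} 182 (2020), 429--443.

\bibitem{AOPT} A.A. Ahmadi, A. Olshevsky, P.A. Parrilo, J.N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, \emph{Math. Program.} 137 (2013), 453--476.

\bibitem{BLT} J. de Brito, F. Lara, T.V. Thang, Splitting proximal point algorithms for the sum of prox-convex functions, arXiv:2601.06970 (2026).

\bibitem{DKW} V.G. Deineko, B. Klinz, G.J. Woeginger, Uniqueness in quadratic and hyperbolic 0--1 programming problems, \emph{Oper. Res. Lett.} 41 (2013), 633--635.

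\bibitem{DS} Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, \emph{ACM Trans. Algorithms} 15 (2019), Article 5.

\bibitem{FGHS} J. Fearnley, P.W. Goldberg, A. Hollender, R. Savani, The complexity of computing KKT solutions of quadratic programs, \emph{Proc. STOC 2024}; arXiv:2311.13738.

\bibitem{GL} S.-M. Grad, F. Lara, An extension of the proximal point algorithm beyond convexity, \emph{J. Global Optim.} 82 (2022), 313--329; arXiv:2104.08822, whose numbering we follow.

\bibitem{GL2} S.-M. Grad, F. Lara, Solving mixed variational inequalities beyond convexity, \emph{J. Optim. Theory Appl.} 190 (2021), 565--580.

\bibitem{KTK} M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, The polynomial solvability of convex quadratic programming, \emph{USSR Comput. Math. Math. Phys.} 20 (1980), 223--228.

\bibitem{Kre} M.W. Krentel, On finding and verifying locally optimal solutions, \emph{SIAM J. Comput.} 19 (1990), 742--749.

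\bibitem{LLY} X. Li, K. Liu, K. You, APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs, arXiv:2606.03862 (2026).

\bibitem{MK} K.G. Murty, S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, \emph{Math. Program.} 39 (1987), 117--129.

\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, Chichester, 1986.

\bibitem{Sto} L.J. Stockmeyer, The polynomial-time hierarchy, \emph{Theoret. Comput. Sci.} 3 (1976), 1--22.

\bibitem{Vav} S.A. Vavasis, Quadratic programming is in NP, \emph{Inform. Process. Lett.} 36 (1990), 73--77.

\bibitem{Wra} C. Wrathall, Complete sets and the polynomial-time hierarchy, \emph{Theoret. Comput. Sci.} 3 (1976), 23--33.
\end{thebibliography}

\end{document}
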